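# Finite Coarse Spaces with Zero Convergence Factor in Substructured Two-level Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse space is usually designed to remove finitely many slow modes of a smoother. The remaining modes then determine the asymptotic convergence factor. We ask whether a finite-dimensional Galerkin coarse space can remove all of the infinitely many nonzero eigenvalues of a substructured Schwarz smoother.

We consider cycles with one smoothing step, and compact smoothers whose eigenvalues are real and decay geometrically and whose generalized eigenvectors are complete. Such a coarse space exists if the smoother is not self-adjoint and an associated quadratic form is indefinite. For trace class smoothers, these two conditions are also necessary. This gives a dichotomy for the parallel Schwarz method for the Laplace operator on planar two-color decompositions with quadrilateral or annular overlaps. Either the smoother is self-adjoint in the inner product used for restriction, and every finite coarse space has a positive convergence factor, or some finite coarse space makes the error decay like $e^{-cn^2}$ in $n$ iterations. For two rectangles whose lengths differ by $\eta$, with fixed overlap, we determine the required dimension up to a bounded term as $\eta\to0$.

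## 1. Introduction

Let $G$ be the iteration operator of a stationary method for $Au=b$, where $A=I-G$ acts on a real Hilbert space $(\mathcal X,\langle\cdot,\cdot\rangle)$. A two-level method combines this iteration with a correction on a coarse space $V_c$ of dimension $m$. Let $P:\mathbb R^m\to\mathcal X$ have range $V_c$, and set $R=P^*$ and $A_c=RAP$. With one smoothing step per cycle, the error is propagated by
$$T=(I-PA_c^{-1}RA)\,G. \tag{1.1}$$
Ciaramella and Vanzan [4] introduced this scheme for the parallel Schwarz method posed on the interfaces, under the name S2S. In that setting $G$ has infinitely many eigenvalues, $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The inner product defining $R$ may be chosen freely, and the implementation in [4] uses that of $L^2$. Hence $G$ need not be self-adjoint, even for the Laplace equation.

Results on optimal coarse spaces can be divided into three groups. The first group minimizes a norm of the two-level operator. In the symmetric positive definite case, the minimizer is a spectral coarse space [16]. Extensions to non-symmetric problems, with suitable norms and transfer operators, are given in [11, 13]; see also [1].

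The second group constructs coarse spaces that turn a Schwarz iteration into a direct solver [6, 7]. Their dimension grows with the number of interface unknowns, so in two dimensions they are infinite-dimensional at the continuous level.

The third group, which is the closest to this work, minimizes the spectral radius $\rho(T)$ for fixed $m$. A spectral coarse space gives $\rho(T)=|\lambda_{m+1}|$. It is proved in [4, 5] that one coarse function mixing two eigenvectors can give $|\lambda_3|$ in place of $|\lambda_2|$, and further gains for $m>1$ are found there by numerical optimization. A coarse space inside the span of finitely many eigenvectors, however, leaves all the other eigenvalues in place.

This suggests the following question: *can $\rho(T)$ be zero, at the continuous level, for a finite $m$?* We prove three results.

- Suppose that $G$ is compact, with real, geometrically decaying eigenvalues and complete generalized eigenvectors. Then the answer is positive if $G\ne G^*$ and $\langle Gx,Ax\rangle$ takes both signs. For trace class $G$, it is negative otherwise (Theorem 4.1). Nothing is assumed about the conditioning of the eigenvectors, and the coarse functions are real.
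- For the Laplace operator on the planar decompositions of Section 2, the answer is positive exactly when $G\neq G^*$. The error then decays like $e^{-cn^2}$, and the power $n^2$ is optimal (Theorem 5.1).
- Consider two rectangles of height $\pi$ with overlap $2\delta$, whose lengths differ by a small $\eta>0$, and the $L^2$ inner product. The optimal factor is $|\lambda_{2m+1}|+O(\eta)$, and it reaches zero at $m=\frac1{2\delta}\log\frac1\eta+O(1)$ (Theorem 5.4).

Removing an infinite spectrum by a perturbation of rank one was studied by Baranov and Yakubovich [3]; see also [2, Section 8]. We use their mechanism, which is the partial fraction expansion of the reciprocal of a canonical product. In those works, the two vectors defining the perturbation are independent and the unperturbed operator is normal. Here, the constraint $R=P^*$ makes the equations quadratic, and for self-adjoint $G$ they have no solution. Our main new step is to use coarse functions in pairs. The first function makes infinitely many eigenvectors almost parallel, and this allows the second to remove the corresponding eigenvalues.

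The paper is organized as follows. Section 2 describes the substructured Schwarz smoother and its spectrum. Section 3 rewrites the two-level method in terms of orthogonal compressions. The general convergence result is proved in Section 4 and applied to the Schwarz method in Section 5. Conclusions are given in Section 6.

## 2. The substructured parallel Schwarz method

Consider $-\Delta u=f$ in a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, with $u=0$ on $\partial\Omega$. Let $\Omega=\Omega_1\cup\Omega_2$, and set $\Omega_{12}:=\Omega_1\cap\Omega_2$ and $\Gamma_j:=\partial\Omega_j\cap\Omega$. We make the following assumptions.

- **(D1)** Each of the sets $\Omega_j$, $\Omega\setminus\overline{\Omega_j}$ and $\Omega_{12}$ is a nonempty finite union of Lipschitz domains with disjoint closures. Moreover, $\overline{\Gamma_1}\cap\overline{\Gamma_2}=\emptyset$.
- **(D2)** Each component of $\Omega_{12}$ is a quadrilateral or a ring. A quadrilateral is a Jordan domain bounded, in this order, by arcs of $\Gamma_1$, $\partial\Omega$, $\Gamma_2$ and $\partial\Omega$. A ring is bounded by a closed curve in $\Gamma_1$ and a closed curve in $\Gamma_2$.

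The sets $\Omega_j$ may be disconnected. This covers chains of strips without triple overlaps, with $\Omega_1$ the union of the odd strips and $\Omega_2$ the union of the even ones.

Let $\mathcal H_j$ be the trace space on $\Gamma_j$, that is, $H^{1/2}_{00}$ on each arc and $H^{1/2}$ on each closed curve. Set $\mathcal H:=\mathcal H_1\times\mathcal H_2$. Given $v_2\in\mathcal H_2$, consider the harmonic function in $\Omega_2$ that equals $v_2$ on $\Gamma_2$ and zero on the rest of $\partial\Omega_2$. We denote its trace on $\Gamma_1$ by $G_1v_2$, and define $G_2$ by exchanging the indices. The substructured parallel Schwarz smoother [4] is
$$G(v_1,v_2)=(G_1v_2,\,G_2v_1).$$

**Lemma 2.1 (Spectrum of the smoother).** *Assume (D1) and (D2).*

(a) *In a suitable equivalent inner product on $\mathcal H$, the operator $G$ is self-adjoint, compact and injective. Its eigenvalues are $\pm\sigma_k$, with $1>\sigma_1\ge\sigma_2\ge\dots>0$.*

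(b) *There exist $r\in\mathbb N$ and $C>0$ such that $\sigma_{k+r}\le\sigma_k/2$ and $\sigma_k\ge e^{-Ck}$ for all $k$.*

(c) *$G$ extends to a bounded operator from $L^2(\Gamma_1)\times L^2(\Gamma_2)$ into $\mathcal H$.*

*Proof.* For $v\in\mathcal H_j$, let $U_jv\in H^1_0(\Omega)$ be harmonic off $\Gamma_1\cup\Gamma_2$, equal to $v$ on $\Gamma_j$, and zero on the other interface. Define
$$a_j(v,w):=\int_\Omega\nabla U_jv\cdot\nabla U_jw,\qquad b(v_1,v_2):=-\int_\Omega\nabla U_1v_1\cdot\nabla U_2v_2 .$$
The relation $v_1=G_1v_2$ means that $U_1v_1+U_2v_2$ is harmonic across $\Gamma_1$. Thus $a_1(G_1v_2,w)=b(w,v_2)$, and similarly $a_2(G_2v_1,w)=b(v_1,w)$. This is the classical block Jacobi form of the method. It shows that $G_2$ is the adjoint of $G_1$ with respect to $a_1$ and $a_2$.

The function $U_1v_1$ vanishes outside $\Omega_2$, and $U_2v_2$ vanishes outside $\Omega_1$. Hence $b$ is an integral over $\Omega_{12}$. Let $\tilde a_j$ be the part of $a_j$ integrated over $\Omega_{12}$. By the trace and extension theorems, both $a_j$ and $\tilde a_j$ define norms equivalent to that of $\mathcal H_j$.

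The forms $\tilde a_j$ and $b$ are conformally invariant. Map each component of $\Omega_{12}$ conformally onto a rectangle $(0,\ell)\times(0,\pi)$ or a cylinder $(0,\ell)\times\mathbb R/2\pi\mathbb Z$, with the interfaces at $x=0$ and $x=\ell$. Fourier series in $y$ diagonalize all three forms. The singular values of $b$ relative to $\tilde a_1,\tilde a_2$ are $1/\cosh(k\ell)$, with $k\ge1$ for a rectangle and $k\in\mathbb Z$ for a cylinder. In particular, $b$ is compact and nondegenerate.

Let $\tilde\sigma_k$ be these values for all components, in nonincreasing order. The number of them in $(t/2,t]$ is bounded uniformly in $t$, and $\tilde\sigma_k\geq e^{-Ck}$. By the min–max principle, the singular values $\sigma_k$ of $G_1$ relative to $a_1,a_2$ satisfy $c\tilde\sigma_k\le\sigma_k\le\tilde\sigma_k$. This proves (b). Nonzero functions $U_1v_1$ and $U_2v_2$ are never parallel. The Cauchy–Schwarz inequality therefore gives $\sigma_1<1$, and (a) follows.

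To prove (c), let $u$ be the harmonic function defining $G_1v_2$. If $w\in H^1_0(\Omega_2)$ and $\Delta w\in L^2(\Omega_2)$, the estimate of Nečas [12, Theorem 4.24] gives $\|\partial_nw\|_{L^2(\partial\Omega_2)}\le C\|\Delta w\|_{L^2(\Omega_2)}$. Choosing $-\Delta w=u$ and using Green's formula, we get $\|u\|_{L^2(\Omega_2)}\le C\|v_2\|_{L^2(\Gamma_2)}$.

Let $\chi$ be a smooth function equal to one near $\overline{\Gamma_1}$ and to zero near $\overline{\Gamma_2}$. Then $\chi u\in H^1_0(\Omega_2)$. Dirichlet's principle and the harmonicity of $u$ give
$$a_1(G_1v_2,G_1v_2)\le\int_{\Omega_2}|\nabla(\chi u)|^2=\int_{\Omega_2}u^2|\nabla\chi|^2\le C\|v_2\|^2_{L^2(\Gamma_2)} .$$
The same argument applies to $G_2$. ∎

From now on, $\|\cdot\|_{\mathcal H}$ denotes the norm of Lemma 2.1(a).

## 3. The two-level method as a compression

In this section and the next, $G$ is a compact operator on a real Hilbert space $\mathcal X$, and $A=I-G$ is invertible. Eigenvalues refer to the complexification of $\mathcal X$, to which we extend $\langle\cdot,\cdot\rangle$ bilinearly. The norm of a complex vector is given by $\|\psi\|^2=\|\operatorname{Re}\psi\|^2+\|\operatorname{Im}\psi\|^2$.

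For a compact operator $B$, we denote by $\Lambda(B)$ the list of its nonzero eigenvalues, with algebraic multiplicities. For a closed subspace $W$ with orthogonal projection $\Pi_W$, the compression of $B$ to $W$ is $B_W:=\Pi_WB|_W$. A finite-dimensional coarse space is *admissible* if $A_c$ is invertible. We set
$$K:=GA^{-1}=A^{-1}-I.$$

**Lemma 3.1 (Eigenvalues of $T$).** *Let $W=V_c^\perp$. Then $V_c$ is admissible if and only if $-1\notin\Lambda(K_W)$. In this case, the nonzero eigenvalues of $T$ are the numbers $\kappa/(1+\kappa)$ with $\kappa\in\Lambda(K_W)$.*

*Proof.* The matrix $A_c$ is singular if and only if $Av\in W$ for some nonzero $v\in V_c$. Equivalently, $(I+K_W)w=\Pi_WA^{-1}w=0$ for some nonzero $w\in W$.

If $A_c$ is invertible, then $I-PA_c^{-1}RA$ is the projection onto $A^{-1}W$ along $V_c$. It coincides with $X\Pi_W$, where $X:=A^{-1}(I+K_W)^{-1}$, because the two operators agree on both subspaces. Thus $T=X(\Pi_WG)$. This operator has the same nonzero eigenvalues as $(\Pi_WG)X=K_W(I+K_W)^{-1}$. ∎

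Our goal is therefore to find $W$ of finite codimension with $\Lambda(K_W)=\emptyset$. We construct it in stages.

A *reduction* of a compact operator $B$ is a compression $B_{V^\perp}$, where $V$ is a finite-dimensional real subspace of the range of $B$. Its *cost* is $\dim V$. The range of $B_{V^\perp}$ is contained in the range of $B$. Hence a reduction of a reduction is again a reduction, and the costs add.

**Lemma 3.2 (Adding coarse functions).** *Let $B$ be a compact operator on a real Hilbert space.*

(a) *Any finite part of $\Lambda(B)$ that is closed under conjugation can be deleted by a reduction whose cost is the number of deleted eigenvalues.*

(b) *Let $p\ne0$ be real. Then $\Lambda(B_{p^\perp})$ is obtained from $\Lambda(B)$ by deleting the poles and adding the zeros in $\mathbb C\setminus\{0\}$, with multiplicities, of*
$$F(z):=\langle(z-B)^{-1}p,p\rangle .$$
*If $p=\sum_i\alpha_i\psi_i$ converges absolutely and $B\psi_i=\kappa_i\psi_i$, then*
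$$F(z)=\sum_i\frac{\alpha_i\langle\psi_i,p\rangle}{z-\kappa_i}. \tag{3.1}$$

*Proof.* For (a), let $V$ be spanned by a real eigenvector, or by the real and imaginary parts of an eigenvector for a nonreal eigenvalue. Then $B$ is block triangular with respect to $V\oplus V^\perp$. Repeating this step gives the claim.

For (b), we may assume $\|p\|=1$. The operator $\Pi_{p^\perp}B=B-\langle B\,\cdot\,,p\rangle p$ has the same nonzero eigenvalues as $B_{p^\perp}$, with the same multiplicities. Its perturbation determinant with respect to $B$ is
$$1+\langle B(z-B)^{-1}p,p\rangle=zF(z).$$
By the Weinstein–Aronszajn formula [10, Chapter IV, §6], the order of this function at any $z\neq0$ equals the change in the algebraic multiplicity of $z$. Formula (3.1) follows by applying the resolvent term by term. ∎

## 4. Convergence analysis

We consider the following hypotheses.

- **(H1)** The generalized eigenvectors of $G$ for nonzero eigenvalues span a dense subspace of $\mathcal X$.
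- **(H2)** The list $\Lambda(G)$ is real and infinite. When ordered by nonincreasing modulus, it satisfies $|\lambda_{k+r}|\le|\lambda_k|/2$ for some $r\in\mathbb N$ and all $k$.

**Theorem 4.1 (Coarse spaces with zero convergence factor).** *Let $G$ be a compact operator on a real Hilbert space, let $A=I-G$ be invertible, and assume (H1) and (H2). Suppose that*
$$G\neq G^*\quad\text{and}\quad x\mapsto\langle Gx,Ax\rangle\ \text{ takes both signs}. \tag{4.1}$$
*Then, for every sufficiently large $m$, there is an admissible real coarse space $V_c\subset G\mathcal X$ of dimension $m$ for which the operator (1.1) satisfies $\rho(T)=0$.*

*Conversely, if $G$ is of trace class and $\rho(T)=0$ for some admissible $V_c$, then (4.1) holds.*

We write $K=H+S$, with $H$ symmetric and $S$ skew-symmetric. Since $\langle KAx,Ax\rangle=\langle Gx,Ax\rangle$, condition (4.1) says that $S\ne0$ and that $H$ is indefinite.

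The proof first uses (4.1) to create a nonreal pair of eigenvalues. Such a pair is then used to remove an infinite sequence of real eigenvalues, and a new pair is created for the next sequence.

### 4.1. Creating nonreal eigenvalues

Let $\omega$ be nonreal, and let $\kappa'\neq\kappa''$ be real and nonzero. We call $\Sigma=\{\omega,\bar\omega,\kappa',\kappa''\}$ a *balanced quadruple* if there are weights $c_\kappa>0$, with $c_\omega=c_{\bar\omega}$, such that
$$\sum_{\kappa\in\Sigma}c_\kappa\kappa^{-1}=\sum_{\kappa\in\Sigma}c_\kappa\kappa^{-2}=0 .$$
For every $h>0$, the set $h\{\pm1,\pm\mathrm i\}$ is an example.

**Lemma 4.2 (Existence of a balanced quadruple).** *Assume (H1), (H2) and (4.1). Then $K$ has a reduction $B$ such that $\Lambda(B)$ contains a balanced quadruple and differs from $\Lambda(K)$ in finitely many entries.*

*Proof.* We call $u$ *null* if $\langle Hu,u\rangle=0$. We first show that, for some null vector $u$, the vectors $Hu$ and $Su$ are linearly independent.

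Suppose the contrary. Then $Su=\mu(u)Hu$ for every null $u$ with $Hu\ne0$. Since $H$ is indefinite, there are null vectors $u_\pm$ with $\langle Hu_+,u_-\rangle=1$. With $Y:=\{Hu_+,Hu_-\}^\perp$, we have $\mathcal X=\operatorname{span}\{u_+,u_-\}\oplus Y$. For $y\in Y$ and $t\in\mathbb R$, the vector
$$u=u_++ty-\tfrac12t^2\langle Hy,y\rangle u_-$$
is null and satisfies $\langle Hu,u_-\rangle=1$. Therefore
$$\mu(u)=\langle Su,u_-\rangle=-\langle u,Su_-\rangle=-\mu(u_-)=:\mu .$$
Comparing powers of $t$ shows that $S-\mu H$ vanishes on $u_+$ and on $Y$. So this operator has finite rank, and so do its skew part $S$ and its symmetric part $-\mu H$. Since $K$ has infinite rank, $\mu=0$. But then $S$ vanishes on $u_+$, $u_-$ and $Y$, contradicting $S\neq0$.

Now let $u$ be such a null vector, of norm one. Both $Hu$ and $Su$ are orthogonal to $u$. Let $y:=Hu/\|Hu\|$, and let $v$ be the normalized component of $Su$ orthogonal to $y$. Then $u,y,v$ are orthonormal, and
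$$s:=\langle Ku,v\rangle=-\langle Kv,u\rangle>0 .$$
By compactness, for small $\varepsilon>0$ there is a unit vector $w\perp u,y,v$ with $\|Kw\|+\|K^*w\|\le\varepsilon^2$. For $|t|\le\varepsilon^{3/2}$, let $U_t$ be the plane with orthonormal basis
$$u\cos t+y\sin t,\qquad v_\varepsilon:=\varepsilon v+\sqrt{1-\varepsilon^2}\,w .$$
In this basis,
$$K_{U_t}=\begin{bmatrix}2t\|Hu\|&-\varepsilon s\\ \varepsilon s&0\end{bmatrix}+O(\varepsilon^2).$$
Its eigenvalues $\omega_t,\bar\omega_t$ equal $\pm\mathrm i\varepsilon s+O(\varepsilon^{3/2})$. Fix $\varepsilon$ so small that $\operatorname{Re}\omega_t^{-2}<0$ for all $t$, and that the trace has opposite signs at $t=\pm\varepsilon^{3/2}$.

These properties persist under small changes of $u$, $y$ and $v_\varepsilon$. The operators $K$ and $G$ have the same generalized eigenspaces. By (H1), we may therefore assume that all the planes $U_t$ lie in a finite sum $E$ of generalized eigenspaces of $K$ for nonzero eigenvalues.

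The continuous function $g(t):=\operatorname{Re}\omega_t^{-1}/\operatorname{Re}\omega_t^{-2}$ changes sign, so its range contains an interval around zero. Choose distinct nonzero eigenvalues $\kappa',\kappa''$ of $K$ in this interval that are not eigenvalues of $K|_E$. Then choose $t$ with $2g(t)=\kappa'+\kappa''$. The quadruple $\{\omega_t,\bar\omega_t,\kappa',\kappa''\}$ is balanced, with weights
$$c_{\omega_t}=c_{\bar\omega_t}=-1/\operatorname{Re}\omega_t^{-2},\qquad c_{\kappa'}=\kappa'^2,\qquad c_{\kappa''}=\kappa''^2 .$$
Finally, let $B$ be the compression of $K$ to $U_t\oplus E^\perp$. It is a reduction because $E\subset K\mathcal X$. Since $E$ is invariant under $K$, the operator $B$ is block triangular, with diagonal blocks $K_{U_t}$ and $K_{E^\perp}$. ∎

### 4.2. Prescribing residues

By (3.1), the effect of a coarse function is determined by the residues $\alpha_i\langle\psi_i,p\rangle$. The next lemma prescribes positive residues, whatever the angles between the eigenvectors. We obtain $p$ by maximizing a product of linear forms, an idea used for trace vectors by Pereira [15] and for plank problems by Ortega-Moreno [14]. We also need a bound on the coefficients.

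**Lemma 4.3 (Positive residues).** *Let $(\psi_i,c_i)_{i\in I_0}$ be a finite family of complex unit vectors and positive weights, invariant under conjugation. Let $\psi_1,\psi_2,\dots$ be further real unit vectors, with weights satisfying $0<c_{j+1}\le10^{-3}c_j$. Then there is a real vector $p=\sum_i\alpha_i\psi_i$ such that $\alpha_i\langle\psi_i,p\rangle=c_i$ for all $i$, and*
$$|\alpha_i|\le C\quad(i\in I_0),\qquad|\alpha_j|\le C\,15^j\sqrt{c_j}\quad(j\ge1).$$
*The constant $C$ depends only on a positive lower bound for $\min_{i\in I_0}c_i$ and an upper bound for $\sum_ic_i$.*

*Proof.* We first keep only the indices in $I_0\cup\{1,\dots,N\}$. Let $Z$ be the real span of the real and imaginary parts of these vectors, and let $p$ maximize
$$\Phi(x):=\sum_ic_i\log|\langle\psi_i,x\rangle|-\tfrac12\|x\|^2,\qquad x\in Z .$$
The maximum is attained, and all the numbers $\beta_i:=\langle\psi_i,p\rangle$ are nonzero. Stationarity and conjugation symmetry give $p=\sum_i\alpha_i\psi_i$, with $\alpha_i=c_i/\beta_i$.

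To estimate $\beta_i$ from below, we use the mean
$$\log M:=\frac1{2\pi}\int_0^{2\pi}\log|\beta+2a\cos\vartheta|\,d\vartheta,\qquad a,\beta\in\mathbb C,\ \beta\neq0 .$$
If $a\neq0$, let $\zeta$ and $1/\zeta$, with $|\zeta|\ge1$, be the roots of $az^2+\beta z+a$. Jensen's formula gives $M=|a||\zeta|$. Hence $M\ge|a|$ and $|\beta|\le M+|a|^2/M\le2M$. It follows that
$$M\ge|a|,\qquad\log\frac{|\beta|}M\le\frac{|a|^2}{M^2}\le\min\Big\{1,\frac{4|a|^2}{|\beta|^2}\Big\}.$$
These inequalities are trivial for $a=0$.

Let $\xi\in Z$ be a unit vector and let $\tau>0$. Averaging the inequality $\Phi(p+\tau\cos\vartheta\,\xi)\le\Phi(p)$ over $\vartheta$ yields, for every index $j$,
$$c_j\log\frac{\tau|\langle\psi_j,\xi\rangle|}{2|\beta_j|}\le\frac{\tau^2}4+\sum_{i\ne j}c_i\min\Big\{1,\frac{\tau^2}{|\beta_i|^2}\Big\}. \tag{4.2}$$

For $j\in I_0$, take $\tau=1$, and let $\xi$ be the normalization of the larger of $\operatorname{Re}\psi_j$ and $\operatorname{Im}\psi_j$. Then $|\langle\psi_j,\xi\rangle|\ge1/\sqrt2$, and (4.2) gives $|\beta_j|\ge1/C$. This bounds $\alpha_j$.

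For $j\ge0$, define
$$D_j:=1+\sum_{i\in I_0\cup\{1,\dots,j\}}\frac{c_i}{|\beta_i|^2},$$
so that $D_0\le C$. For $j\ge1$, apply (4.2) with $\xi=\psi_j$ and $\tau^2=c_j/D_{j-1}$. The right-hand side is at most $\tau^2D_{j-1}+\sum_{i>j}c_i\le2c_j$. Thus $|\beta_j|\ge\tau/(2e^2)$, and
$$D_j\le(1+4e^4)D_{j-1}\le15^2D_{j-1}.$$
Consequently, $|\alpha_j|\le\sqrt{c_jD_j}\le C\,15^j\sqrt{c_j}$.

These bounds are summable and independent of $N$. As $N\to\infty$, every coefficient converges along a diagonal subsequence. By dominated convergence, the vectors $p$ converge in norm, and the identities pass to the limit. ∎

For orthogonal eigenvectors, the residues in (3.1) cannot be negative. For almost parallel eigenvectors, any signs can be prescribed.

**Lemma 4.4 (Signed residues).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\phi_0,\phi_1,\dots$ be real vectors with $\|\phi_0\|=1$ and $\|\phi_j-\phi_0\|\le\varepsilon_0$. Let $\theta_1,\theta_2,\dots$ be real numbers with $\sum_j\theta_j=1$ and $\sum_j|\theta_j|\le12$. Then there is a real vector $q=\sum_{j\ge1}\gamma_j\phi_j$ with $\gamma_j\langle\phi_j,q\rangle=\theta_j$ and $|\gamma_j|\le2|\theta_j|$.*

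*Proof.* On the ball $\mathcal B:=\{x:\|x-\phi_0\|\le1/4\}$, define
$$N_j(x):=\frac12\Big(x+\frac{\phi_j}{\langle\phi_j,x\rangle}\Big).$$
If $\varepsilon_0\le1/5$, all the denominators are at least $1/2$.

The map $N_0$ fixes $\phi_0$. Its derivative $\frac12\big(I-\langle\phi_0,x\rangle^{-2}\langle\phi_0,\cdot\rangle\phi_0\big)$ has norm at most $1/2$ on $\mathcal B$. The differences $N_j-N_0$ and their derivatives are bounded on $\mathcal B$ by $C\varepsilon_0$, with $C$ absolute.

If $12C\varepsilon_0\le1/8$, the map
$$\sum_{j\ge1}\theta_jN_j=N_0+\sum_{j\ge1}\theta_j(N_j-N_0)$$
is therefore a contraction of $\mathcal B$ into itself. Its fixed point satisfies $q=\sum_j\theta_j\phi_j/\langle\phi_j,q\rangle$. ∎

### 4.3. Removing infinitely many eigenvalues with two coarse functions

We call a sequence $(\kappa_j)_{j\geq1}$ of nonzero real numbers *lacunary* if $|\kappa_{j+1}|\le10^{-6}|\kappa_j|$ for all $j$.

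**Proposition 4.5 (Removal of a lacunary sequence).** *For every balanced quadruple $\Sigma$ and every $M>0$, there is a $\kappa_*=\kappa_*(\Sigma,M)>0$ with the following property. Let $B$ be a compact operator on a real Hilbert space, with $\|B\|\le M$. Suppose that $\Lambda(B)$ contains $\Sigma$ and a lacunary sequence $(\kappa_j)$ with $|\kappa_1|\le\kappa_*$.*

*Then $B$ has a reduction of cost 2 whose eigenvalue list is obtained from $\Lambda(B)$ as follows: $\Sigma$ and all the $\kappa_j$ are deleted, and two numbers and a quadruple $h\{\pm1,\pm\mathrm i\}$ with $h>|\kappa_5|$ are added.*

*Proof.* Constants $C$ depend only on $\Sigma$ and $M$, and $\kappa_*$ is taken sufficiently small. Write $\Sigma=\{\kappa_i\}_{i\in I_0}$. Choose unit eigenvectors $\psi_i$ that are real for real $\kappa_i$ and conjugate for the nonreal pair.

*Step 1: the first coarse function.* Set $c_j:=|\kappa_j|^{5/2}$ for $j\ge1$. The sums $\sum_{j\ge1}c_j\kappa_j^{-1}$ and $\sum_{j\geq1}c_j\kappa_j^{-2}$ are $O(|\kappa_1|^{1/2})$. The vectors $(\kappa^{-1},\kappa^{-2})$ belonging to the two real elements of $\Sigma$ are linearly independent. Hence, changing their two weights by $O(|\kappa_1|^{1/2})$, we obtain weights $c_i\in[1/C,C]$, $i\in I_0$, such that
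$$\sum_ic_i\kappa_i^{-1}=\sum_ic_i\kappa_i^{-2}=0. \tag{4.3}$$
Here and below, unrestricted sums over $i$ run over $I_0\cup\{1,2,\dots\}$.

Let $p=\sum_i\alpha_i\psi_i$ be given by Lemma 4.3. Then $\|p\|^2=\sum_ic_i\ge1/C$. Since $15\cdot10^{-3/2}<1/2$,
$$\sum_{j\ge1}\frac{|\alpha_j|}{|\kappa_j|}\le C\sum_{j\ge1}15^j|\kappa_j|^{1/4}\le C|\kappa_1|^{1/4}. \tag{4.4}$$
Thus $\phi_0:=-\sum_i\alpha_i\kappa_i^{-1}\psi_i$ is a well-defined real vector, and $B\phi_0=-p$. It follows that $B_1:=B_{p^\perp}$ is a reduction and that $\|\phi_0\|\ge\|p\|/M\ge1/C$. By (4.3), $\phi_0\perp p$.

*Step 2: the eigenvalues of $B_1$.* We use the identity
$$\frac1{z-\kappa}=-\frac1\kappa-\frac z{\kappa^2}+\frac{z^2}{\kappa^2(z-\kappa)} .$$
Together with (3.1) and (4.3), it gives
$$F(z)=\sum_i\frac{c_i}{z-\kappa_i}=z^2f(z),\qquad f(z):=\sum_i\frac{c_i\kappa_i^{-2}}{z-\kappa_i}.$$
On the annulus $\mathcal A_j:=\{|\kappa_j|/2\le|z|\le2|\kappa_j|\}$, $j\geq1$, we have
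$$\Big|f(z)-\frac{|\kappa_j|^{1/2}}{z-\kappa_j}\Big|\le C+2\sum_{1\le i<j}|\kappa_i|^{-1/2}+\frac4{|\kappa_j|}\sum_{i>j}|\kappa_i|^{1/2}\le C+\frac6{999}|\kappa_j|^{-1/2}.$$
The subtracted term has modulus at least $\frac13|\kappa_j|^{-1/2}$, so it dominates. Therefore $f$ has no zero in $\mathcal A_j$. Its winding number is $-1$ on the outer circle of $\mathcal A_j$ and $0$ on the inner circle.

By the argument principle, $f$ has exactly one zero $z_j$ with
$$2|\kappa_{j+1}|<|z_j|<|\kappa_j|/2 . \tag{4.5}$$
This zero is simple, and it is real by conjugation symmetry.

The winding number of $F$ is $1$ on $|z|=2|\kappa_1|$ and $-1$ on large circles. Between these circles $F$ has four simple poles, and hence two zeros. By Lemma 3.2, $\Lambda(B_1)$ is obtained from $\Lambda(B)$ by deleting $\Sigma$ and the $\kappa_j$, and adding the $z_j$ and these two zeros.

*Step 3: the eigenvectors of $B_1$.* For $j\geq1$, define the real vectors
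$$\phi_j:=\sum_i\frac{\alpha_i\psi_i}{z_j-\kappa_i}.$$
Then $(z_j-B)\phi_j=p$ and $\langle\phi_j,p\rangle=F(z_j)=0$. Hence $\phi_j\in p^\perp$ and $B_1\phi_j=z_j\phi_j$. Moreover,
$$\phi_j-\phi_0=\sum_i\frac{\alpha_i}{\kappa_i}\,\frac{z_j}{z_j-\kappa_i}\,\psi_i .$$
By (4.5), the factor $|z_j/(z_j-\kappa_i)|$ is at most $2$ for $i\ge1$, and at most $C|\kappa_1|$ for $i\in I_0$. Using (4.4), we obtain
$$\|\phi_j-\phi_0\|\le C|\kappa_1|^{1/4}\le\varepsilon_0\|\phi_0\|\qquad\text{for all }j .$$
We divide all these vectors by $\|\phi_0\|$ and keep the same notation.

*Step 4: the second coarse function.* Set $h:=|z_4|>|\kappa_5|$ and
$$\theta_j:=\Big(1-\frac{h^4}{z_j^4}\Big)\prod_{l\ne j}\Big(1-\frac{z_l}{z_j}\Big)^{-1}.$$
By (4.5), $|z_{j+1}|\le|z_j|/4$. Since $\prod_{l\ge1}(1-4^{-l})^{-1}<3/2$, we get
$$|\theta_j|\le\frac94\Big|1-\frac{h^4}{z_j^4}\Big|\prod_{l<j}\Big|\frac{z_j}{z_l}\Big|\le\frac94\prod_{5\le l<j}\Big|\frac{z_j}{z_l}\Big|, \tag{4.6}$$
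where empty products equal one. Hence $\sum_j|\theta_j|\le12$. For $j\ge6$, we also have $|\theta_j/z_j|\le\frac94|z_5|^{-1}4^{6-j}$, so $\sum_j|\theta_j/z_j|<\infty$.

Next, we claim that
$$\sum_j\frac{\theta_j}{1-z_j\zeta}=\frac{1-h^4\zeta^4}{\prod_j(1-z_j\zeta)}. \tag{4.7}$$
If only $z_1,\dots,z_N$ are kept, with $N\ge5$, this is an ordinary partial fraction expansion. The bound (4.6) holds uniformly in $N$, so (4.7) follows by dominated convergence. Taking $\zeta=0$ gives $\sum_j\theta_j=1$.

Let $q=\sum_j\gamma_j\phi_j\in p^\perp$ be given by Lemma 4.4. It lies in the range of $B_1$, because $\sum_j|\gamma_j/z_j|<\infty$. By (3.1) and (4.7),
$$\langle(z-B_1)^{-1}q,q\rangle=\sum_j\frac{\theta_j}{z-z_j}=\frac{1-h^4z^{-4}}{z\prod_j(1-z_j/z)} .$$
By Lemma 3.2, compressing $B_1$ to the orthogonal complement of $q$ deletes all the $z_j$ and adds $h\{\pm1,\pm\mathrm i\}$. ∎

### 4.4. Proof of Theorem 4.1

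Assume (4.1), and let $B$ be the reduction given by Lemma 4.2. The eigenvalues of $K$ are $\lambda_k/(1-\lambda_k)$. By (H2), those with large $k$ split into $\nu=21r$ lacunary sequences, according to the residue of $k$ modulo $21r$. Thus $\Lambda(B)$ consists of a balanced quadruple, $\nu$ lacunary sequences and finitely many other numbers.

We treat the sequences in $\nu$ rounds. In round $l$, we set aside the first $n_l$ terms of the $l$th sequence. We take $n_l$ so large that Proposition 4.5 applies to the rest of that sequence and to the current quadruple. The proposition removes the rest of the sequence and supplies a balanced quadruple for the next round.

After the last round, only finitely many eigenvalues remain. We delete them by Lemma 3.2(a). The result is a reduction $K_W$ with $\Lambda(K_W)=\emptyset$. By Lemma 3.1, the space $V_c=W^\perp\subset K\mathcal X=G\mathcal X$ is admissible, and $\rho(T)=0$.

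With the earlier rounds fixed, the total cost equals $n_\nu$ plus a constant. Since $n_\nu$ may be any sufficiently large integer, every sufficiently large dimension occurs.

Conversely, let $G$ be of trace class and let $\rho(T)=0$. Then $\Lambda(K_W)=\emptyset$. If $S=0$, then $K_W$ is self-adjoint. If $H$ is semidefinite, Lidskii's theorem [8, Chapter III] gives $\operatorname{tr}H_W=\operatorname{tr}K_W=0$. Then $H_W=0$, and $K_W$ is skew-adjoint.

In either case, $K_W$ is a compact normal operator without nonzero eigenvalues, so $K_W=0$. Since $W$ has finite codimension, $K$ has finite rank. This contradicts (H2). ∎

## 5. Application to the parallel Schwarz method

### 5.1. Planar decompositions

The next theorem covers both inner products suggested in [4, Section 3], those of $H^{1/2}$ and $L^2$.

**Theorem 5.1 (Dichotomy for the Schwarz smoother).** *Let $G$ be the smoother of Section 2, and assume (D1) and (D2). Let $\mathcal X$ be either $L^2(\Gamma_1)\times L^2(\Gamma_2)$, or $\mathcal H$ with any equivalent inner product.*

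(a) *If $G$ is self-adjoint in $\mathcal X$, then $\rho(T)\ge\sigma_{m+1}>0$ for every admissible coarse space of dimension $m$.*

(b) *Otherwise, for every sufficiently large $m$, there is an admissible coarse space $V_c\subset\mathcal H$ of dimension $m$ with $\rho(T)=0$. For this space, there are constants $c,C>0$ such that*
$$e^{-Cn^2}\le\|T^n\|_{\mathcal H}\le Ce^{-cn^2}\qquad\text{for all }n\ge1 .$$
*A lower bound of this form holds for every admissible coarse space in $\mathcal H$.*

*Proof.* The embedding of $\mathcal H$ into $L^2$ is dense and compact. By Lemma 2.1, in both cases $G$ is compact on $\mathcal X$ and $G\mathcal X\subset\mathcal H$. Its generalized eigenvectors for nonzero eigenvalues therefore lie in $\mathcal H$. Hence $\Lambda(G)=\{\pm\sigma_k\}$, the operator $A$ is invertible, and (H1) and (H2) hold.

Part (a) is the classical interlacing bound. By the min–max principle, $K_W$ has an eigenvalue at least $\sigma_{m+1}/(1-\sigma_{m+1})$, and Lemma 3.1 applies.

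For (b), notice that $\langle Gx,Ax\rangle=\lambda(1-\lambda)\|x\|^2$ if $Gx=\lambda x$. So this form takes both signs, and Theorem 4.1 provides $V_c$.

The projection $I-PA_c^{-1}RA$ is bounded on $\mathcal H$. By Lemma 2.1(b), the singular values of $T$ on $\mathcal H$ satisfy $s_k(T)\le Ce^{-\gamma k}$ for some $\gamma>0$. For a trace class operator without nonzero eigenvalues, [8, Chapter V, Theorem 5.1] gives
$$\|(I-\zeta T)^{-1}\|_{\mathcal H}\le\prod_k\big(1+|\zeta|s_k(T)\big).$$
For $|\zeta|=e^t$ with $t\geq0$, the logarithm of the product is at most $t^2/(2\gamma)+C(t+1)$. Cauchy's estimate with $t=\gamma n$ then yields
$$\|T^n\|_{\mathcal H}\le\exp\big(-\gamma n^2/2+C(n+1)\big),$$
which implies the upper bound.

Finally, $T-G$ has rank at most $m$, so $T^n-G^n$ has rank at most $nm$. Hence $\|T^n\|_{\mathcal H}\ge s_{nm+1}(G^n)\ge\sigma_{nm+1}^n$. The lower bound follows from Lemma 2.1(b). ∎

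**Example 5.2.** Let $\Omega$ be the unit disc, $\Omega_1=\{|x|<r_1\}$ and $\Omega_2=\{r_2<|x|<1\}$, with $0<r_2<r_1<1$. On the $k$th Fourier mode, $k\geq1$, the operators $G_1$ and $G_2$ multiply by
$$\Big(\frac{r_2}{r_1}\Big)^k\frac{1-r_1^{2k}}{1-r_2^{2k}}\qquad\text{and}\qquad\Big(\frac{r_2}{r_1}\Big)^k .$$
Self-adjointness in $L^2$ would require the quotient of these numbers to equal $r_2/r_1$ for every $k$, whereas it tends to one. Thus, in $L^2$, case (b) holds for all radii.

**Remark 5.3.** The condition $|\lambda_{k+r}|\le|\lambda_k|/2$ in (H2) cannot be dropped. If an eigenspace of $G$ has dimension greater than $m$, it contains a nonzero vector of $\ker(RA)$. The corresponding eigenvalue is then also an eigenvalue of $T$.

For the box $(-L_1,L_2)\times(0,\pi)^2$, decomposed along the first coordinate, the eigenvalues depend on the Fourier indices only through $k_1^2+k_2^2$. Their multiplicities are therefore unbounded. In this three-dimensional example, $\rho(T)>0$ for every admissible coarse space, whatever the lengths.

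### 5.2. The required dimension for two rectangles

We now consider the model problem of [4, Section 4.3], with the $L^2$ inner product. Let
$$\Omega_1=(-L,\delta)\times(0,\pi),\qquad\Omega_2=(-\delta,L+\eta)\times(0,\pi),$$
where $0<\delta<L$ are fixed and $\eta\ge0$. We denote by $\rho_m$ the infimum of $\rho(T)$ over all admissible coarse spaces $V_c\subset\mathcal H$ of dimension $m$.

**Theorem 5.4 (Threshold dimension).** *There are $c,C,\eta_0>0$, depending only on $L$ and $\delta$, such that the following statements hold for $0\le\eta\le\eta_0$.*

(a) *For all $m$, $\ \sigma_{m+1}-C\eta\le\rho_m\le\sigma_{m+1}$.*

(b) *If $\sigma_{m+1}\le c\eta$, then $\rho_m=0$ and the infimum is attained.*

*Consequently, the least $m$ with $\rho_m=0$ is*
$$\frac1{2\delta}\log\frac1\eta+O(1)\qquad\text{as }\eta\to0^+ .$$

*Proof.* All constants, including those implied by $\asymp$, depend only on $L$ and $\delta$. Define
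$$t_k(\ell):=\frac{\sinh k(\ell-\delta)}{\sinh k(\ell+\delta)},\qquad\text{so that}\qquad t_k'(\ell)=\frac{k\sinh2k\delta}{\sinh^2k(\ell+\delta)} .$$
The function $\sin ky$ on the two interfaces defines an invariant plane $\mathcal X_k$, and $\mathcal X$ is the orthogonal sum of these planes. On $\mathcal X_k$, the operator $K$ is
$$K^{(k)}=\frac1{1-\sigma_k^2}\begin{bmatrix}\sigma_k^2&t_k(L+\eta)\\t_k(L)&\sigma_k^2\end{bmatrix},\qquad\sigma_k^2=t_k(L)\,t_k(L+\eta).$$
Its eigenvalues are $\pm\sigma_k/(1\mp\sigma_k)$, so $H$ is indefinite on each $\mathcal X_k$. The sequence $\sigma_k$ is decreasing, and $\sigma_k\asymp\|K^{(k)}\|\asymp e^{-2\delta k}$. The formula for $t_k'$ gives the Hilbert–Schmidt bound $\|S\|_{\rm HS}\le C\eta$. It also gives $\|S|_{\mathcal X_k}\|\asymp\eta$ for $k=1,2$.

*Part (a).* For the upper bound, we apply the mixing of two eigenvectors from [4, 5] in each plane. For $k\le m$, choose a unit vector $w_k\in\mathcal X_k$ with $\langle Kw_k,w_k\rangle=0$. Let $W$ be the closed span of these vectors and of the planes $\mathcal X_k$, $k>m$. Then $W$ has codimension $m$, and $\rho(T)=\sigma_{m+1}$ by Lemma 3.1.

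For the lower bound, we use an argument of Kahan [9]. Write a matrix in Schur form as $B=D+N$, with $D$ diagonal and $N$ strictly triangular. The Hermitian and skew-Hermitian parts of $N$ have the same Hilbert–Schmidt norm, which is at most that of the skew-Hermitian part of $B$. Hence
$$\tfrac12\|B+B^*\|\le\rho(B)+\tfrac12\|B-B^*\|_{\rm HS}.$$
By finite sections and upper semicontinuity of the spectral radius, this inequality extends to $B=K_W$.

Any $W$ of codimension $m$ meets the span of the eigenvectors for the positive eigenvalues of $K^{(1)},\dots,K^{(m+1)}$. These eigenvectors are orthogonal. Therefore $\|H_W\|\ge\sigma_{m+1}/(1-\sigma_{m+1})$, and
$$\rho(K_W)\ge\frac{\sigma_{m+1}}{1-\sigma_{m+1}}-C\eta .$$
By Lemma 3.1, $\rho(T)\ge\rho(K_W)/(1+\rho(K_W))$. The function $x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$, and the lower bound follows.

*Part (b).* Let $\eta>0$. We first construct a balanced quadruple of size comparable to $\eta$.

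For $k=1,2$, choose null vectors $x_k,y_k\in\mathcal X_k$ with $\langle Hx_k,y_k\rangle=1$, depending continuously on $\eta\in[0,\eta_0]$. Then $\mu_k:=\langle Sx_k,y_k\rangle$ satisfies $|\mu_k|\asymp\eta$. Exchanging $x_k$ and $y_k$ reverses the sign of $\mu_k$, so we may assume $\mu_1>0>\mu_2$.

On the plane $U:=\operatorname{span}\{x_1+x_2,\ y_1-y_2\}$, the form of $H$ vanishes, while
$$\langle S(x_1+x_2),\,y_1-y_2\rangle=\mu_1-\mu_2 .$$
Thus $K_U$ is skew-symmetric, with eigenvalues $\pm\mathrm ih$ and $h\asymp\eta$.

For $\eta_0$ small, we can choose unit vectors $w_3\in\mathcal X_3$ and $w_4\in\mathcal X_4$ with $\langle Kw_3,w_3\rangle=h$ and $\langle Kw_4,w_4\rangle=-h$. Let $n\geq4$ be the least integer such that $\|K^{(k)}\|\le h$ for all $k>n$. Then $e^{-2\delta n}\asymp\eta$. For $5\le k\le n$, choose a unit null vector $w_k\in\mathcal X_k$. Set
$$W:=U\oplus\operatorname{span}\{w_3,\dots,w_n\}\oplus\bigoplus_{k>n}\mathcal X_k .$$
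The operator $K_W$ is a block diagonal reduction of cost $n$, and $B:=K_W/h$ has norm one. The list $\Lambda(B)$ consists of $\{\pm1,\pm\mathrm i\}$ and, for each $k>n$, two real numbers of opposite signs and of modulus $\asymp e^{-2\delta(k-n)}$. We split these real numbers by sign and by the residue of $k-n$ modulo a fixed large integer. This gives $\nu$ lacunary sequences, with $\nu$ independent of $\eta$.

We now perform the rounds of Section 4.4 and check that their cost is independent of $\eta$. Suppose that round $l$ starts with a quadruple $h_l\{\pm1,\pm\mathrm i\}$, where $h_l\ge d_l>0$ and $d_l$ is independent of $\eta$. This holds for $l=1$, with $d_1=1$.

Apply Proposition 4.5 to the current operator divided by $h_l$, with $\Sigma=\{\pm1,\pm\mathrm i\}$ and $M=1/d_l$. It suffices to set aside terms of the $l$th sequence until the remaining ones have modulus at most $d_l\kappa_*(\Sigma,1/d_l)$. A number $n_l$ independent of $\eta$ achieves this. The next scale $h_{l+1}$ exceeds the modulus of term $n_l+5$ of that sequence. So it is again bounded below independently of $\eta$.

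Thus every cost $m\ge n+C$ can be realized with an empty eigenvalue list. Since $\sigma_{m+1}\asymp e^{-2\delta m}$ and $e^{-2\delta n}\asymp\eta$, the inequality $m\geq n+C$ follows from $\sigma_{m+1}\le c\eta$ when $c$ is small. This proves (b).

Finally, by (a), $\rho_m=0$ implies $\sigma_{m+1}\le C\eta$. Together with (b), this gives the asymptotic formula. ∎

For equal rectangles, no finite coarse space gives convergence factor zero. Any difference between the lengths makes it possible, and the dimension required grows only logarithmically as the difference tends to zero.

## 6. Conclusions

We characterized when a finite-dimensional Galerkin coarse space gives convergence factor zero, for trace class smoothers satisfying (H1) and (H2) and one smoothing step per cycle. For the planar Schwarz methods considered here, the only obstruction is self-adjointness in the inner product used for restriction. The choice of this inner product therefore decides whether the stationary iteration can converge superlinearly. For two nearly equal rectangles, we determined the required dimension up to a bounded term.

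These are existence results at the continuous level. The construction uses infinitely many eigenpairs, and we make no claim about its numerical cost or stability. Cycles with several smoothing steps and decompositions with cross points are not covered.
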